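# Convergence of Consensus-Based Bi-Level Optimization Uniformly in the Quantile Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based methods for nonconvex bi-level optimization keep the particles below a quantile of the lower-level objective and average them with Gibbs weights of the upper-level objective. The existing finite-particle theorem needs a smoothed quantile and assumes mean-field well-posedness. Its constants diverge as the smoothing parameter $\tau$ tends to zero.

We prove that the mean-field equation is uniquely solvable and that the implemented algorithm approximates it with mean-square error $O(N^{-1}+\Delta t)$. For regular initial laws, and under a geometric condition met by every semialgebraic lower-level objective, the constant does not depend on $\tau\ge0$. The discontinuous hard quantile is therefore included. We deduce mean-square convergence, up to any prescribed accuracy, to the bi-level solution for both the soft and the hard method.

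## 1 Introduction

A bi-level problem uses a second criterion to choose among the minimizers of a first one. We consider

$$
\theta^\star\in\arg\min_{x\in\Theta}G(x),\qquad \Theta:=\arg\min_{x\in\mathbb R^d}L(x),\tag{1}
$$

where neither $L$ nor $G$ need be convex.

García Trillos, Li, Riedl and Zhu [2] introduced the derivative-free particle method CB²O for (1). It keeps the fraction $\beta$ of particles with the smallest values of $L$ and weights them by $e^{-\alpha G}$. This selection is discontinuous, and [2, Remark 1.1] leaves the mean-field limit open, even without a rate.

Chao, Sun, Riedl, Khadiv and Etesami [1] smooth the selection at a scale $\tau>0$ and call the result SCB²O. They prove that its mean-field law reaches any neighborhood of $\theta^\star$, and they transfer this to the algorithm [1, Theorems 3.1 and 3.3]. Their result has four restrictions:

- Mean-field well-posedness is a hypothesis.
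- The particle estimates hold on a cutoff event.
- The discretization constant depends on the number $N$ of particles.
- For the sigmoid selector, the mean-field constant is doubly exponential in $1/\tau$, so nothing follows for CB²O.

This paper removes these restrictions. It makes three contributions.

- **Mean-field convergence (Theorem 3.1).** We prove existence, uniqueness and a two-sided decay estimate under weaker hypotheses than those of [1]. If the initial density is bounded below near $\theta^\star$, then $\beta$ may be polynomial in the accuracy, whereas the choice in [1] is exponentially small.
- **Mean-field approximation without smoothing (Theorem 3.2).** We prove the error bound $C(N^{-1}+\Delta t)$ without a cutoff. Under condition (U) below, $C$ is independent of $\tau\in[0,\infty)$. For isotropic noise and this class of problems, this is the estimate asked for in [2, Eq. (1.15)].
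- **Convergence of the algorithm (Theorem 3.3).** We obtain a mean-square guarantee for SCB²O and CB²O with the same constants.

The main new tool is Proposition D.2. It counts the particles that an arbitrary adapted perturbation can push across the quantile surface.

### 1.1 Related Work

**Bi-level optimization.** Gradient-based guarantees for (1) generally need convexity or a Polyak–Łojasiewicz condition; see the surveys in [1, 2]. Those two papers are the closest to this one. Lemma C.1 is a version of their quantile Laplace principles.

**Consensus-based optimization (CBO).** CBO originates in [3]. The combination of a quantitative Laplace principle with a lower bound on the mass near the target is due to [4]. For single-level CBO, mean-field estimates without cutoff are proved in [5], mean-square bounds for the Euler scheme in [6], and time-uniform estimates in [7]. Further variants are treated in [8]. All of these concern a locally Lipschitz consensus map.

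We take from [5] the growth class for $G$ and the treatment of atypical empirical moments. For fixed $\tau>0$, our removal of the cutoff adapts [5, 6]. An affine stochastic flow is used in [9] to bound local mass in a modified model with rank-one noise. We obtain such a flow for isotropic noise from the classical splitting of the Laplacian into radial and rotational parts.

**Discontinuous interactions.** Indicator kernels are controlled through neighborhoods of their boundaries in [10, 11], and general rough kernels are treated in [12, 13]. In these works the rough interaction is in the drift. Here it also enters the diffusion coefficient, which moreover degenerates. Conditioning shortly before the observation time, which we do on all dyadic scales, is familiar from Euler schemes with discontinuous drift [14].

## 2 Problem Setting

Write $\langle x\rangle=1+|x|$, $\mu(\varphi)=\int\varphi\,d\mu$, $L_{\min}=\min L$, and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. A *sublevel set* is a set $\{L\le q\}$ or $\{L<q\}$. Fix $\lambda,\sigma>0$ and put $a:=2\lambda-d\sigma^2$.

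### 2.1 Soft and Hard Consensus Points

As in [1, Assumption 2.1], let $\psi:\mathbb R\to(0,1)$ be $C^1$ and onto, with bounded positive derivative and $c_-e^{-z}\le\psi(-z)\le C_-e^{-z}$ for $z\ge0$. Thus $\psi(z)$ is comparable to $\min\{1,e^z\}$. A *selector* is a function

$$
\eta=\psi\Big(\frac{q-L}{\tau}\Big)\quad(\tau>0),\qquad 
\eta=\mathbf 1_{\{L<q\}}+\kappa\mathbf 1_{\{L=q\}}\quad(\tau=0),
$$

with $q\in\mathbb R$ and $\kappa\in[0,1]$.

For $\beta\in(0,1)$ and a probability measure $\mu$, let $\eta_\mu$ be a selector with $\mu(\eta_\mu)=\beta$. Any two selectors with the same $\tau$ are pointwise ordered, so $\eta_\mu$ is unique $\mu$-almost everywhere. With $w=e^{-\alpha G}$, the consensus point is

$$
m(\mu):=\frac{\mu(x\,w\,\eta_\mu)}{\mu(w\,\eta_\mu)}.
$$

### 2.2 Particle System, Discretization and Mean-Field Equation

For $\Delta t\in(0,1]$, let $\underline t$ be the largest multiple of $\Delta t$ not exceeding $t$. For $\Delta t=0$, let $\underline t=t$. The particles satisfy

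$$
dX^i_t=-\lambda(X^i_{\underline t}-m^N_{\underline t})\,dt+\sigma|X^i_{\underline t}-m^N_{\underline t}|\,dW^i_t,\qquad 
m^N_t:=m(\rho^N_t),\quad \rho_t^N:=\frac1N\sum_{i=1}^N\delta_{X^i_t}.\tag{2}
$$

Here $(W^1,\dots,W^N)$ is a Brownian motion for a filtration $(\mathcal F_t)$ to which the particles are adapted. For $\Delta t>0$, (2) interpolates the Euler–Maruyama algorithm of [1]. For $\Delta t=0$, our statements concern any weak solution.

When $\tau=0$, we also allow $m^N_t$ to be computed with $\lceil\beta N\rceil/N$ in place of $\beta$. In the absence of ties, this is exactly the CB²O rule.

The mean-field equation is

$$
d\bar X_t=-\lambda(\bar X_t-m_t)\,dt+\sigma|\bar X_t-m_t|\,dW_t,\qquad m_t:=m(\rho_t),\quad\rho_t:=\operatorname{Law}(\bar X_t).\tag{3}
$$

A solution is required to have bounded first moments on $[0,T]$ and a measurable path $m_t$. We write $\bar X^i$ for the copy of (3) driven by $W^i$ and started at $X^i_0$.

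**Assumption 2.1.** The function $L$ is Borel and attains its minimum. The $X_0^i$ are i.i.d. with law $\rho_0\in\mathcal P_4(\mathbb R^d)$. For some $\ell\ge0$ and $c_G,C_G>0$,

$$
c_G|x|^\ell-C_G\le G(x)\le C_G(1+|x|^\ell),\qquad |G(x)-G(y)|\le C_G(1+|x|+|y|)^\ell|x-y|.
$$

In addition, one of the following holds.

- **(S) Fixed smoothing.** $\tau>0$, and $L$ is bounded and Lipschitz.
- **(U) Uniform regime.** $\tau\ge0$, $d\ge2$, and $\psi$ is convex near $-\infty$. The law $\rho_0$ has a density with $\sup_x\langle x\rangle^n\rho_0(x)<\infty$ for all $n$. There is $P<\infty$ such that, for all sublevel sets $S$, all $z\in\mathbb R^d$, $R\in(0,1]$ and $\delta>0$,

$$
\operatorname{Leb}\{x\in B_R(z):\operatorname{dist}(x,\partial S)\le\delta\}\le P\,\delta R^{d-1}.\tag{4}
$$

**Assumption 2.2.** There are $\Lambda\ge1$, $C_0>0$ and $u_0,\gamma\in(0,1]$ such that $L(x)-L_{\min}\le\Lambda|x-\theta^\star|$ on $B_1(\theta^\star)$ and, for $0<u\le u_0$,

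$$
L(x)\le L_{\min}+u\ \text{ and }\ G(x)\le G(\theta^\star)+u\quad\Longrightarrow\quad|x-\theta^\star|\le C_0u^\gamma.\tag{5}
$$

**Remark 1.** The hypotheses of [1] imply both assumptions, with (S) and $\ell=0$. To check (5), use the notation of [1, Assumption 2.3] and put $r=u^{\nu_L}/\eta_L$. For small $u$, part I gives $\operatorname{dist}(x,\Theta)\le r$. Parts II and III then give $|x-\theta^\star|\le r+(u+L_Gr)^{\nu_G}/\eta_G$.

**Remark 2.** Condition (4) holds for every semialgebraic $L$, and more generally for every $L$ definable in an o-minimal structure (Lemma B.6). Critical points, plateaus and jumps of $L$ are allowed. The sigmoid and all nondegenerate Gaussian initial laws meet the remaining conditions on $\psi$ and $\rho_0$.

## 3 Main Theoretical Results

We describe the smoothing by the sharpness parameter $\xi:=1/(\alpha\tau)$ of [1]. The hard rule corresponds to $\xi=\infty$.

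**Theorem 3.1 (Mean-field convergence).** *Let Assumptions 2.1 and 2.2 hold, with $a>0$ and $\theta^\star\in\operatorname{supp}\rho_0$. In case (U) with $\ell=0$, suppose also that $\{L\le L_{\min}+u_0\}$ is bounded. Fix $T>0$ and $\varepsilon\in(0,1)$.*

*There are $\beta_0>0$, $\xi_0\ge1$ and a finite function $\alpha_0$ with the following property. Whenever $\beta\le\beta_0$, $\xi_0\le\xi<\infty$ and $\alpha\ge\alpha_0(\beta,\xi)$, equation (3) has a unique solution on $[0,T]$, and for all $t\le T$,*

$$
|m_t-\theta^\star|\le\varepsilon,\qquad 
\big|W_2(\rho_t,\delta_{\theta^\star})-e^{-at/2}\,W_2(\rho_0,\delta_{\theta^\star})\big|\le\varepsilon.\tag{6}
$$

*Moreover:*

*(i) In case (U), if $\Theta$ is Lebesgue-null, then $\alpha_0$ can be chosen independent of $\xi$, and $\xi=\infty$ is allowed.*

*(ii) If $\rho_0$ dominates a positive multiple of Lebesgue measure near $\theta^\star$, then for finite $\xi$ one may take*

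$$
\beta_0=cu^d,\qquad\xi_0=\frac Cu,\qquad\alpha_0=\frac Cu\log\frac\xi\beta,\qquad\text{where } u=c\min\{\varepsilon,e^{-(a/2+2\sigma^2)T}\}^{1/\gamma}.
$$

*The constants $c,C>0$ do not depend on $\varepsilon,T,\beta,\xi$.*

The proof is in Appendix C, where Remark 3 also recovers [1, Theorem 3.1]. On the relevant horizon $T=O(\log(1/\varepsilon))$, part (ii) gives $\beta_0$ polynomial in $\varepsilon$. For the same $W_2$-accuracy, the construction in [1] has $\beta\le e^{-c/\varepsilon^2}$.

The condition on $\Theta$ in (i) cannot simply be dropped. Suppose that $\Theta$ consists of $\theta^\star$ and a distant closed ball $F$ with $\rho_0(F)>0$. Then the hard rule gives $m_0\in F$ for every $\alpha$ and every $\beta\le\rho_0(F)$.

**Theorem 3.2 (Mean-field approximation, uniformly in $\tau$).** *Let Assumption 2.1 hold and fix $T>0$. Consider either of two settings.*

*(a) The parameters are arbitrary. Either (S) holds, or $\ell>0$, or every ball lies in a bounded set of the form $\{L\le q\}$.*

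*(b) The hypotheses and parameters are those of Theorem 3.1.*

*Then (3) has a unique solution on $[0,T]$. For all $N\ge1$ and $\Delta t\in[0,1]$,*

$$
\max_{i\le N}\mathbb E\sup_{t\le T}|X^i_t-\bar X^i_t|^2+\sup_{t\le T}\mathbb E|m^N_t-m_t|^2\le C\Big(\frac1N+\Delta t\Big).\tag{7}
$$

*The constant $C$ is independent of $N$ and $\Delta t$. In case (U) it is also independent of $\tau$.*

The proof is in Appendix D. Combining the two theorems gives the guarantee for the algorithm.

**Theorem 3.3 (Mean-square convergence of the algorithm).** *In the setting of Theorem 3.1, for all $N\ge1$, $\Delta t\in(0,1]$ and $t=k\Delta t\le T$,*

$$
\Big(\mathbb E\frac1N\sum_{i=1}^N|X^i_t-\theta^\star|^2\Big)^{1/2}\le e^{-at/2}W_2(\rho_0,\delta_{\theta^\star})+\varepsilon+C\sqrt{N^{-1}+\Delta t}.
$$

*If the first term on the right is at most $\varepsilon$, the particle mean $\widehat\theta_t$ satisfies, for every $\varepsilon_{\rm tot}>0$,*

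$$
\mathbb P\big(|\widehat\theta_t-\theta^\star|^2\le\varepsilon_{\rm tot}\big)\ge1-\frac{8\varepsilon^2+2C^2(N^{-1}+\Delta t)}{\varepsilon_{\rm tot}}.
$$

*The constant $C$ is independent of $N$ and $\Delta t$. In the situation of Theorem 3.1(i), one constant serves for all $\tau\in[0,1/(\alpha\xi_0)]$, including the hard rule.*

**Corollary 3.4 (Vanishing smoothing).** *Assume (U) and the setting of Theorem 3.2(a) or Theorem 3.1(i), with $\alpha,\beta$ fixed. Let $\bar X^{i,0}$ be the mean-field copies for $\tau=0$. Then $\mathbb E\sup_{t\le T}|X^i_t-\bar X^{i,0}_t|^2\to0$ as $N\to\infty$, $\Delta t\to0$ and $\tau\to0$, at arbitrary relative speeds.*

Both statements are proved in Appendix E.

## 4 Examples

For a Gaussian initial law and the sigmoid selector, (7) holds uniformly in $\tau\ge0$ for the following problems. The first two are modeled on the experiments in [1].

- $G$ is the Ackley function and $L(x)=(|x|^2-1)^2$. Here $\ell=0$, and $L$ is semialgebraic and coercive.
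- $G$ is a positive definite quadratic and $L$ is real-analytic and periodic in each coordinate. Condition (4) is local, and analytic functions restricted to cubes are definable.
- $G(x)=|x|^2$ and $L$ is the empirical square or cross-entropy loss of a ReLU network. Such an $L$ is definable in the real exponential field.

## 5 Conclusion

For a broad class of bi-level problems, a finite-particle theory does not require smoothing the quantile. The ordering of selectors reduces stability of the consensus point to three test functions. The noise then limits the number of particles that cross the quantile surface. The hard and soft methods obey the same error bound, with the Monte Carlo rate in $N$ and the strong Euler rate in $\Delta t$.

# Appendix

## A Conventions and Standard Tools

Constants $c,C$ may depend on $d,T,\lambda,\sigma,\alpha,\beta,\psi,L,G,\rho_0$ and on bounds named in a statement. They never depend on $N$ or $\Delta t$. They depend on $\tau$ only in case (S).

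A family of probability measures is *confined* if one of the following holds:

- (S) holds or $\ell>0$. In this case we put $U=\emptyset$.
- There are a bounded set $U=\{L\le q_U\}$ and $c_U>0$ with $\nu(U)\ge\beta+4c_U$ for every member $\nu$.

Besides the Burkholder–Davis–Gundy (BDG) inequality, we use three standard facts. Let $p\ge2$.

**(A1) Rosenthal's inequality [15].** For independent $Z_i\ge0$,
$$\mathbb E\Big(\sum_i Z_i\Big)^p\le C_p\Big[\Big(\sum_i\mathbb EZ_i\Big)^p+\sum_i\mathbb EZ_i^p\Big].$$

**(A2) Weighted empirical distribution functions.** For i.i.d. pairs $(\omega_i,V_i)\in\mathbb R\times[0,\infty]$,

$$
\Big\|\sup_{\delta\ge0}\Big|\frac1N\sum_i\omega_i\mathbf 1_{\{V_i\le\delta\}}-\mathbb E\,\omega_1\mathbf 1_{\{V_1\le\delta\}}\Big|\Big\|_p\le C_p\|\omega_1\|_pN^{-1/2}.
$$

To see this, symmetrize, order the $V_i$, and apply Doob's and Khintchine's inequalities to the Rademacher partial sums. The case $V_i=0$ is the usual bound for sample means.

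**(A3) Parabolic Harnack inequality [16].** Let $\mathsf p\ge0$ solve $\partial_t\mathsf p=\operatorname{div}(A\nabla\mathsf p+\mathsf b\,\mathsf p)$ in $(-1,1)\times B_1(0)$, with scalar $A\in[M^{-1},M]$ and $|\mathsf b|\le M$. Then $\mathsf p(0,0)\le C(d,M)\inf_{B_{1/2}(0)}\mathsf p(\tfrac12,\cdot)$.

## B Supporting Results

### B.1 Growth and stability of the consensus point

**Lemma B.1.** *We have $|m(\mu)|\le C\mu(\langle x\rangle)$. If $\mu(\langle x\rangle)\le M$, then $\mu(w\eta_\mu)\ge c_M>0$. The same constants work when $\beta$ is replaced by any $\beta'\ge\beta$.*

*Proof.* Put $R=2\mu(\langle x\rangle)/\beta\ge1$. Markov's inequality gives $\mu(\eta_\mu\mathbf 1_{B_R(0)})\ge\beta/2$. Hence
$$\mu(w\eta_\mu)\ge\tfrac\beta2e^{-\alpha C_G(1+R^\ell)}.$$
If $\ell=0$, both claims follow because $w$ is bounded. If $\ell>0$, there is $C'$ such that $G\ge C_G(1+R^\ell)$ outside $B_{C'R}(0)$. Splitting the numerator at this ball gives $|m(\mu)|\le C'R+2\mu(|x|)/\beta$. ∎

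For a measure $\nu$, put $f=(x-m(\nu))w$ and $\mathcal T_\nu=\{f\eta_\nu,\ \eta_\nu,\ \mathbf 1_U\}$. The next lemma needs no stability of the quantile itself in case (U).

**Lemma B.2.** *Let $\nu$ belong to a confined family, and let $\mu(\langle x\rangle),\nu(\langle x\rangle)\le M$. Let $m'$ be the consensus point of $\mu$ at a level $\beta'\ge\beta$, with $\beta'=\beta$ if $\tau>0$. Then*

$$
|m'-m(\nu)|\le C\Big(\beta'-\beta+\sum_{\varphi\in\mathcal T_\nu}|\mu(\varphi)-\nu(\varphi)|\Big).
$$

*Proof.* Let $\eta=\eta_\nu$, let $\eta'$ be the selector of $\mu$, and put
$$D=\beta'-\beta+|\mu(\eta)-\nu(\eta)|+|\mu(U)-\nu(U)|.$$
The function $\eta'-\eta$ has constant sign, so

$$
\mu(|\eta'-\eta|)=|\beta'-\mu(\eta)|\le D.\tag{8}
$$

Since $\nu(f\eta)=0$,
$$\mu(w\eta')\,(m'-m(\nu))=(\mu-\nu)(f\eta)+\mu\big(f(\eta'-\eta)\big).$$
By Lemma B.1, it suffices to bound the last term by $CD$. If $\ell>0$, then $f$ is bounded and (8) does this. Otherwise $f$ is bounded on $U$ and $\mu(|f|)\le C$, so it suffices to prove

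$$
|\eta'-\eta|\le CD\quad\text{outside }U.\tag{9}
$$

*Case (S).* Both thresholds lie in $[L_{\min},\sup L]+\tau\psi^{-1}(\beta)$. The relevant arguments of $\psi'$ therefore lie in a fixed compact interval. Thus $\sup|\eta'-\eta|\le C\inf|\eta'-\eta|$, and (8) gives (9).

*Case (U).* We may assume $D\le c_U$, since otherwise (9) is trivial. Put $\eta^+=\max\{\eta,\eta'\}$ and $\zeta=(\beta+c_U)/(\beta+2c_U)<1$. Then $\mu(\eta^+)\le\beta+c_U$, so $\mu\{\eta^+>\zeta\}\le\beta+2c_U$. Also $\mu(U)\ge\beta+3c_U$. Hence $U'=U\cap\{\eta^+\le\zeta\}$ has $\mu(U')\ge c_U$.

Take $y\in U'$ and $x\notin U$, so that $L(x)>L(y)$. If $\tau=0$, then $\eta^+(y)<1$ forces $\eta^+(x)=0$.

If $\tau>0$, convexity near $-\infty$ and positivity of $\psi'$ give $\psi'(z)\le C\psi'(z')$ for $z\le z'\le\psi^{-1}(\zeta)$. Integrating in $q$ between the two thresholds yields $|\eta'-\eta|(x)\le C|\eta'-\eta|(y)$, with $C$ independent of $\tau$. Average over $y\in U'$ and use (8). ∎

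We also need the increments of the test functions. In case (S), $\eta_\nu$ is Lipschitz. In case (U), every selector is an average of indicators of sublevel sets. This is clear for $\tau=0$, and for $\tau>0$ we have $\eta=\int\mathbf 1_{\{L\le q-\tau z\}}\psi'(z)\,dz$.

The function $w$ is bounded and Lipschitz, and a segment from $S$ to $S^c$ meets $\partial S$. Therefore every $\varphi\in\mathcal T_\nu$ satisfies

$$
|\varphi(x')-\varphi(x)|\le C\langle x\rangle\Big(|x'-x|+\int\mathbf 1_{\{\operatorname{dist}(x,\partial S)\le|x'-x|\}}\,\pi_\varphi(dS)\Big).\tag{10}
$$

Here $\pi_\varphi=0$ in case (S), and $\pi_\varphi$ is a probability measure on sublevel sets in case (U).

### B.2 A flow of random similarities

For a bounded measurable path $v:[0,T]\to\mathbb R^d$, let $\rho^v_t$ be the law of the solution of (3) with $m_t$ replaced by $v_t$. Put $\mathcal M_t[v]=m(\rho_t^v)$. Solutions of (3) correspond to fixed points of $\mathcal M$.

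**Lemma B.3.** *There is a multidimensional Brownian motion $B=(B^n)_n$, independent of $Y_0\sim\rho_0$, such that $\rho^v_t$ is the law of*
$$Y^v_t=\Phi_tY_0+b_t[v].$$
*Here $\Phi_t$ and $b_t[v]$ are functions of $B$, the matrix $\Phi_t$ does not depend on $v$, and $b_t[v]$ is linear in $v$. Moreover:*

1. *$\Phi_t^\top\Phi_t=R_t^2I$, where $R_t=\exp(\sigma B^0_t-(a/2+\sigma^2)t)$.*
2. *For $p\ge2$, $\|b_t[v]\|_p\le C_p\|v\|_{L^2(0,t)}$. If $|v|\le M$, then $\Phi$ and $b[v]$ are $\frac12$-Hölder in $L^p$.*
3. *In case (U), if $|v|\le M$, the density of $Y_t^v$ given $B$ is at most $Q_t\langle y\rangle^{-d-3}$, with $\|Q_t\|_2\le C$.*

*The constants do not depend on $\alpha,\beta,\tau$.*

*Proof.* Let $E_0=I$, and let the remaining $E_n$ enumerate the matrices $\mathbf e_j\mathbf e_k^\top-\mathbf e_k\mathbf e_j^\top$ for $j<k$. Then
$$\sum_nE_nyy^\top E_n^\top=|y|^2I,\qquad\sum_nE_n^\top E_n=dI.$$
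Consider the affine equation
$$dY_t=-\lambda(Y_t-v_t)\,dt+\sigma\sum_nE_n(Y_t-v_t)\,dB^n_t.$$
It has the same generator as the equation defining $\rho^v$. Both have Lipschitz coefficients, so their laws agree. Let $\Phi$ be the fundamental matrix and $b[v]$ the solution started at zero.

The $E_n$ with $n\ne0$ are antisymmetric, so Itô's formula gives
$$d(\Phi^\top\Phi)=\Phi^\top\Phi\,(-a\,dt+2\sigma\,dB^0).$$
This proves claim 1. Claim 2 follows from the BDG and Gronwall inequalities.

The conditional density is $R_t^{-d}\rho_0(x)$ with $x=\Phi_t^{-1}(y-b_t)$. Since $\langle y\rangle\le(1+|b_t|+R_t)\langle x\rangle$, claim 3 holds with $Q_t=CR_t^{-d}(1+|b_t|+R_t)^{d+3}$. ∎

### B.3 Well-posedness

**Lemma B.4.** *Let $|v|,|v'|\le M$, and let $(\rho^v_t)_{t\le T}$ be confined. Then, for $s,t\le T$,*

$$
|\mathcal M_s[v']-\mathcal M_t[v]|\le C\big(|t-s|^{1/2}+\|v'-v\|_{L^2(0,t)}\big).\tag{11}
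$$

*Proof.* Put $Y=Y_t^v$ and $Y'=Y_s^{v'}$. Then
$$Y'-Y=(\Phi_s-\Phi_t)\Phi_t^{-1}(Y-b_t[v])+(b_s[v']-b_t[v'])+b_t[v'-v].$$
Hence $|Y'-Y|\le V\langle Y\rangle$, where $V$ is a function of $B$ and $\|V\|_2$ is bounded by the right side of (11).

Apply (10) with $\nu=\rho^v_t$. The first term contributes at most $C\,\mathbb E[V\langle Y\rangle^2]\le C\|V\|_2$, because $\rho_0\in\mathcal P_4$. For the second term, condition on $B$ and cover $\mathbb R^d$ by unit balls centered at the points $z$ of a lattice. By (4) and Lemma B.3,
$$\mathbb E\big[\langle Y\rangle\mathbf 1_{\{\operatorname{dist}(Y,\partial S)\le V\langle Y\rangle\}}\,\big|\,B\big]\le CQ_tV\sum_z\langle z\rangle^{-d-1}\le CQ_tV.$$
Thus $|\mathbb E\varphi(Y')-\mathbb E\varphi(Y)|\le C\|V\|_2$ for each $\varphi\in\mathcal T_\nu$. Lemma B.2 gives (11). ∎

**Proposition B.5.** *Let $\mathcal K=\{v\in C([0,T];\mathbb R^d):|v_t-z|\le k(t)\text{ for all }t\}$, with $z\in\mathbb R^d$ and $k\ge0$ continuous. Suppose that $\{\rho^v_t:v\in\mathcal K,\ t\le T\}$ is confined and that $|\mathcal M_t[v]-z|\le k(t)$ on $\mathcal K$. Then (3) has a unique solution. Its consensus path lies in $\mathcal K$ and satisfies $|m_t-m_s|\le C|t-s|^{1/2}$.*

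*Proof.* By (11), $\mathcal M[v]$ is continuous, so $\mathcal M$ maps $\mathcal K$ into itself. In the norm $\sup_te^{-Kt}|v_t|$, its Lipschitz constant is at most $C/\sqrt{2K}$. For large $K$, Banach's theorem gives a fixed point $v$, which is Hölder by (11).

Any other solution has a bounded consensus path $v'$ by Lemma B.1. Since (11) requires confinement only for $v$, we get $|v'_t-v_t|^2\le C\int_0^t|v'_s-v_s|^2ds$. Hence $v'=v$. ∎

### B.4 The geometric condition

**Lemma B.6.** *If $L$ is definable in an o-minimal expansion of the real field, then (4) holds.*

*Proof.* We use Vitushkin's counting argument; see [18]. The sets $Z=\partial S$ form a definable family of closed sets of dimension less than $d$. They are therefore Lebesgue-null. Moreover, there is $n$ such that each of them meets each affine subspace in at most $n$ connected components [17, Chapters 3 and 4].

The case $\delta>R$ is trivial. For $\delta\le R$, choose a cubic grid of mesh $\delta$ with no vertex in $Z$. A closed cube meeting $Z$ has a face $F$ of least dimension $j\ge1$ that meets $Z$. Then $Z$ misses the relative boundary of $F$, so the relative interior of $F$ contains a component of $Z\cap\operatorname{aff}F$.

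Each $j$-dimensional grid plane thus contains at most $n$ such faces. Only $O((R/\delta)^{d-j})$ of these planes touch the cubes that meet $B_{2R}(z)$, and each face belongs to at most $2^d$ cubes. Hence $O(n(R/\delta)^{d-1})$ cubes cover $Z\cap B_{2R}(z)$. Their $\delta$-neighborhoods cover the set in (4). ∎

## C Proof of Theorem 3.1

Adding constants to $L$ and $G$ does not change $m$, so let $L_{\min}=G(\theta^\star)=0$. Write $B_r=B_r(\theta^\star)$ and $\Delta_G=-\inf G\ge0$. Enlarge $\Lambda$ so that also $G(x)\le\Lambda|x-\theta^\star|$ on $B_1$. In this appendix, $c$ and $C$ do not depend on $\alpha,\beta,\tau,\varepsilon,T$.

### C.1 Laplace principle for both rules

**Lemma C.1.** *Let $0<u\le u_0$, $r_1=u/(4\Lambda)$ and $\xi\ge\xi_0:=2(\Delta_G+1)/u$. Suppose that $\mu(B_{r_1})\ge2\beta$. Let $r\in(0,r_1]$ satisfy either $r=r_1/\xi$ or $\mu\{L\le\Lambda r\}\le\beta/2$. Then*

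$$
|m(\mu)-\theta^\star|\le C_0u^\gamma+\frac{Ce^{-\alpha u/2}}{\beta\,\mu(B_r)}\,\mu(|x-\theta^\star|).
$$

*Proof.* Let $\eta=\eta_\mu$. Some $y\in B_{r_1}$ has $\eta(y)\le\frac12$, since otherwise $\mu(\eta)>\beta$. This point has $L(y)\le u/4$. On $\{L>u\}$ we therefore have $\eta=0$ if $\tau=0$, and
$$\eta\le Ce^{-3u/(4\tau)}\le Ce^{-\alpha(\Delta_G+u)}$$
if $\tau>0$. It follows that $w\eta\le Ce^{-\alpha u}$ outside $\{L\le u,\ G\le u\}$. Inside that set, (5) applies.

It remains to show that $w\eta\ge c\beta e^{-\alpha u/2}$ on $B_r$. There $w\ge e^{-\alpha u/4}$ and $L\le\Lambda r$.

Suppose first that $r=r_1/\xi$, so that $\tau>0$ and $\Lambda r/\tau=\alpha u/4$. We have $\eta(\theta^\star)=\max\eta\ge\beta$, and $\psi(z-s)\ge ce^{-s}\psi(z)$ for $s\ge0$. Thus $\eta\ge c\beta e^{-\alpha u/4}$ on $B_r$.

Suppose instead that $\mu\{L\le\Lambda r\}\le\beta/2$. Then $\eta(y)\ge\beta/2$ for some $y$ with $L(y)>\Lambda r$. Since $\eta$ is nonincreasing in $L$, we get $\eta\ge\beta/2$ on $B_r$. ∎

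### C.2 Decay and mass near the target

**Lemma C.2.** *Let $|v_t-\theta^\star|\le\varepsilon'\le1$ on $[0,T]$. Then, for all $t\le T$:*

1. *$|W_2(\rho^v_t,\delta_{\theta^\star})-e^{-at/2}W_2(\rho_0,\delta_{\theta^\star})|\le C_*\varepsilon'$, where $C_*\ge1$ depends only on $d,\lambda,\sigma$.*
2. *For $r\in(0,1]$, $\rho^v_t(B_r)\ge\mathfrak m(r)>0$, where $\mathfrak m$ depends only on $d,\lambda,\sigma,\rho_0,\theta^\star,T$.*
3. *Under the hypothesis of Theorem 3.1(ii), if $\varepsilon'\le ce^{-(a/2+2\sigma^2)T}$, one may take $\mathfrak m(r)=cr^d$.*

*Proof.* Translate so that $\theta^\star=0$, and use Lemma B.3.

*Claim 1.* We have $\|\Phi_tY_0\|_2=e^{-at/2}\|Y_0\|_2$. Also,
$$\frac d{dt}\mathbb E|b_t|^2=-a\,\mathbb E|b_t|^2+2(\lambda-d\sigma^2)\,\mathbb Eb_t\cdot v_t+d\sigma^2|v_t|^2\le-\frac a2\mathbb E|b_t|^2+C\varepsilon'^2.$$
Hence $\|b_t\|_2\le C_*\varepsilon'$, and the triangle inequality gives the claim.

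*Claim 2.* We follow the test-function method of [4]. Put $k=(1-|x|^2/r^2)_+$ and $s=|x-v_t|/r$. On $B_r$, the generator $\mathcal A_t$ satisfies
$$\mathcal A_tk^4\ge-8\lambda sk^3+\tfrac{\sigma^2}2s^2k^2\big(48-(48+8d)k\big).$$
Where $k\le3/(6+d)$, the right side is at least
$$-8\lambda sk^3+12\sigma^2s^2k^2\ge-\tfrac{4\lambda^2}{3\sigma^2}k^4.$$
Elsewhere $k$ is bounded below and $s\le2/r$. Thus $\mathcal A_tk^4\ge-C_rk^4$ everywhere, and $\rho^v_t(B_r)\ge e^{-C_rT}\rho_0(k^4)>0$.

*Claim 3.* Let $\rho_0\ge c\operatorname{Leb}$ on $B_{r_0}$. We have $\mathbb ER_t^2\le1$ and
$$\mathbb E[|b_t|/R_t]\le C_*\varepsilon'e^{(a/2+2\sigma^2)T}.$$
For $\varepsilon'$ as stated, the event $\{R_t\le2,\ |b_t|/R_t\le r_0/2\}$ has probability at least $\frac12$. On this event, $Y_t^v\in B_r$ whenever $|Y_0+\Phi_t^{-1}b_t|\le r/2$. For $r\le r_0$, this condition describes a ball inside $B_{r_0}$. Independence of $Y_0$ and $B$ gives $\rho^v_t(B_r)\ge cr^d$. Decreasing $c$ extends the bound to all $r\le1$. ∎

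### C.3 Completion of the proof

Choose $\varepsilon'\le\varepsilon/C_*$ and then $u\le u_0$ with $C_0u^\gamma\le\varepsilon'/2$. Let $r_1$ and $\xi_0$ be as in Lemma C.1, and put
$$\beta_0=\mathfrak m(r_1)/2,\qquad\mathcal K=\{v\in C([0,T];\mathbb R^d):|v_t-\theta^\star|\le\varepsilon'\}.$$

For $v\in\mathcal K$ and $\beta\le\beta_0$, we have $\rho^v_t(B_{r_1})\ge2\beta$. These measures are confined: when a set $U$ is needed, take $U=\{L\le u_0\}\supset B_{r_1}$. Their first moments about $\theta^\star$ are at most $W_2(\rho_0,\delta_{\theta^\star})+1$.

With $r=r_1/\xi$, Lemma C.1 gives $|\mathcal M_t[v]-\theta^\star|\le\varepsilon'$ as soon as

$$
\alpha\ge\alpha_0:=\frac2u\log\frac{C}{\varepsilon'\beta\,\mathfrak m(r)}.\tag{12}
$$

Proposition B.5 now gives a unique solution, with consensus path in $\mathcal K$. Claim 1 of Lemma C.2 gives (6).

For (i), Lemma B.3 bounds the densities of all $\rho^v_t$, $v\in\mathcal K$, by a single integrable function. The sets $\{L\le\Lambda r\}$ decrease to the null set $\Theta$ as $r\downarrow0$. So some $r=r(\beta)\le r_1$ satisfies $\rho^v_t\{L\le\Lambda r\}\le\beta/2$ for all $v$ and $t$. With this $r$, (12) works for every $\xi\in[\xi_0,\infty]$.

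For (ii), take $\varepsilon'=c\min\{\varepsilon,e^{-(a/2+2\sigma^2)T}\}$, $u=c\varepsilon'^{1/\gamma}$ and $\mathfrak m(r)=cr^d$. Since $1/\varepsilon'\le C/u\le C\xi$, the logarithm in (12) is at most $C\log(\xi/\beta)$. ∎

**Remark 3 (Recovering [1, Theorem 3.1]).** Let $\varepsilon_0,\vartheta,T^\star$ be the target level, rate loss and horizon of that theorem. Put $\mathcal V(t)=\frac12W_2^2(\rho_t,\delta_{\theta^\star})$. Itô's formula and (6) give
$$|\mathcal V'+a\mathcal V|\le C(\varepsilon\sqrt{\mathcal V}+\varepsilon^2).$$
For small $\varepsilon$, this is at most $\vartheta a\mathcal V/2$ while $\mathcal V\ge\varepsilon_0$. The decay bound and the hitting-time window of [1] follow on taking $T=T^\star$, $\beta_\tau=\beta_0$ and $\alpha_\tau=1/(\xi_0\tau)$, for all small $\tau$.

## D Proof of Theorem 3.2

In setting (b), Appendix C verified the hypotheses of Proposition B.5.

In setting (a), Lemmas B.1 and B.3 give $|\mathcal M_t[v]|\le C_1(1+\|v\|_{L^2(0,t)})$. Hence the bound $|v_t|\le2C_1e^{2C_1^2t}$ is preserved by $\mathcal M$. The corresponding laws have bounded first moments, so they all give mass at least $(1+\beta)/2$ to one ball. They are therefore confined, and Proposition B.5 applies.

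In both settings, $m_t$ is thus bounded and $\frac12$-Hölder, and $(\rho_t)$ is confined. In case (U), also $\rho_t\le C\langle y\rangle^{-d-3}dy$, and all these bounds are uniform in $\tau$.

Sections D.1 and D.2 concern case (U). Fix $t\in(0,T]$ and put
$$g(y)=1+|y-m_t|+|y-m_t|^{-1}.$$

### D.1 Transition probabilities away from the consensus point

**Lemma D.1.** *For $0\le s<t$ and every $x$, on $\mathbb R^d\setminus\{m_t\}$,*
$$\mathbb P(\bar X_t\in dy\mid\bar X_s=x)\le C(t-s)^{-d/2}g(y)^{2d}\,dy.$$

*Proof.* Extend $m$ constantly beyond $T$. First start the diffusion, with the path $m$ fixed, at time $s$ from a smooth compactly supported density. By the density formula in the proof of Lemma B.3, its density $\mathsf p$ has jointly continuous spatial derivatives of all orders. It is therefore a classical solution of
$$\partial_u\mathsf p=\operatorname{div}_z\Big(\tfrac{\sigma^2}2|z-m_u|^2\nabla\mathsf p+(\lambda+\sigma^2)(z-m_u)\,\mathsf p\Big).$$

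Let $H_m\ge1$ bound the Hölder constant of $m$. Put $r=|y-m_t|$ and $l=\min\{1,\ t-s,\ (r/(4H_m))^2\}$. On the cylinder $(t-l,t+l)\times B_{r\sqrt l/4}(y)$, we have $r/2\le|z-m_u|\le3r/2$.

Rescale this cylinder to $(-1,1)\times B_1(0)$. The diffusion coefficient then lies in $[2\sigma^2,18\sigma^2]$, and the drift is bounded by $6(\lambda+\sigma^2)$. Since $\mathsf p(t+l/2,\cdot)$ has mass one, (A3) gives
$$\mathsf p(t,y)\le C(r\sqrt l)^{-d}\le C(t-s)^{-d/2}g(y)^{2d}.$$

This bound does not depend on the initial density. Let that density tend to $\delta_x$, and test against nonnegative functions in $C_c(\mathbb R^d\setminus\{m_t\})$. The Feller property gives the claim. ∎

### D.2 Crossings under adapted perturbations

**Proposition D.2.** *Let $p=24d+9$. Let $e^1,\dots,e^N$ be any $(\mathcal F_s)$-adapted processes with $e^i_0=0$ and*
$$\|e^i_{s'}-e^i_s\|_p\le H|s'-s|^{3/8}\qquad(s,s'\le t).$$
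*Then, for every sublevel set $S$,*
$$\Big\|\frac1N\sum_{i=1}^N\langle\bar X^i_t\rangle\,\mathbf 1_{\{\operatorname{dist}(\bar X_t^i,\partial S)\le|e^i_t|\}}\Big\|_p\le C(H+N^{-1/2}),$$
*with $C$ independent of $S$, $t$ and $H$.*

*Proof.* Write $\omega_i=\langle\bar X^i_t\rangle$, $D_i=\operatorname{dist}(\bar X^i_t,\partial S)$ and $g_i=g(\bar X_t^i)$. Almost surely, $1\le g_i<\infty$.

*Step 1: a common random threshold.* Define
$$F(\delta)=\frac1N\sum_i\omega_i\mathbf 1_{\{D_i\le\delta g_i^{1/8}\}}.$$
On the shell $2^{k-1}<|y-m_t|\le2^k$, $k\in\mathbb Z$, we have $g\le4\cdot2^{|k|}$. Apply (4) on each shell, covering it by $O(2^{kd})$ unit balls when $k>0$. The density bound gives
$$\mathbb EF(\delta)\le C\delta\sum_{k\le0}2^{k(d-1-1/8)}+C\delta\sum_{k>0}2^{k(1/8-2)}\le C\delta.$$
The first series converges because $d\ge2$. By (A2), every random variable $A\ge0$ therefore satisfies

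$$
\|F(A)\|_p\le C(\|A\|_p+N^{-1/2}).\tag{13}
$$

No independence of $A$ is needed.

*Step 2: dyadic decomposition in time.* Put $h_j=2^{-j}t$, $s_j=t-h_j$ and $J=\lceil3\log_2N\rceil$. Let $c_j$ be proportional to $2^{-j/8}$, with $\sum_{j\ge1}c_j=\frac12$. For $1\le j\le J$, define
$$r_{ij}=\frac{|e^i_{s_j}-e^i_{s_{j-1}}|}{c_j},\qquad A_j=\Big(\frac1N\sum_ir_{ij}^p\Big)^{1/p},\qquad M_{ij}=h_j\Big(\frac{r_{ij}}{A_j}\Big)^8,$$
with $0/0=0$. These variables are $\mathcal F_{s_j}$-measurable. Also put
$$r_{i0}=2|e^i_t-e^i_{s_J}|,\qquad A=N^{-1/2}+\sum_{j=1}^Jh_j^{-1/8}A_j.$$
Since $\|A_j\|_p\le Hh_j^{3/8}/c_j$, summing geometric series gives

$$
\sum_{j=1}^J\|A_j\|_p\le CH,\qquad\|A\|_p\le N^{-1/2}+CH.\tag{14}
$$

The triangle inequality gives $|e^i_t|\le\max_{0\le j\le J}r_{ij}$. If $j\ge1$ and $g_i>M_{ij}$, then $r_{ij}\le A_j(g_i/h_j)^{1/8}\le Ag_i^{1/8}$. Likewise, $r_{i0}\le N^{-1/2}$ implies $r_{i0}\le Ag_i^{1/8}$. Hence

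$$
\omega_i\mathbf 1_{\{D_i\le|e^i_t|\}}\le\omega_i\mathbf 1_{\{D_i\le Ag_i^{1/8}\}}+\omega_i\mathbf 1_{\{r_{i0}>N^{-1/2}\}}+\sum_{j=1}^JZ_{ij},\tag{15}
$$

where $Z_{ij}=\omega_i\mathbf 1_{\{D_i\le r_{ij},\ g_i\le M_{ij}\}}$.

The average of the first term is controlled by (13) and (14). The second term is at most $N^{-1/2}\omega_i^2+Nr_{i0}$, as one sees by distinguishing whether $\omega_i>\sqrt N$. Its $L^p$ norm is thus at most
$$CN^{-1/2}+2NHh_J^{3/8}\le C(N^{-1/2}+H).$$

*Step 3: the noise after time $s_j$.* Given $\mathcal F_{s_j}$, the points $\bar X^i_t$ are independent and obey Lemma D.1 with $t-s=h_j$.

The set $\{g\le M\}$ is empty for $M<1$. For $M\ge1$, it lies in $B_M(m_t)\setminus\{m_t\}$, where $\langle y\rangle\le CM$. By (4), the $\delta$-neighborhood of $\partial S$ has volume at most $C\delta M^d$ in this ball. Therefore
$$\mathbb E[Z_{ij}\mid\mathcal F_{s_j}]\le Ch_j^{-d/2}M_{ij}^{3d+1}r_{ij}\le Cr_{ij}\Big(\frac{r_{ij}}{A_j}\Big)^{p-1},$$
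because $8(3d+1)=p-1$ and $h_j\le T$. The average of the right side over $i$ is $CA_j$.

Apply (A1) conditionally on $\mathcal F_{s_j}$, and use $Z_{ij}\le\omega_i$. This gives
$$\Big\|\frac1N\sum_iZ_{ij}\Big\|_p\le C\|A_j\|_p+CN^{-1+1/p}.$$
By (14), the sum over $j\le J$ is at most $C(H+N^{-1/2})$. Together with (15), this proves the proposition. ∎

### D.3 The coupling estimate

Take $p=2$ in case (S) and $p=24d+9$ in case (U). In both cases, $\|\bar X^i_t\|_{2p}\le C$ and $\|\bar X^i_t-\bar X^i_s\|_p\le C|t-s|^{1/2}$. Put $e^i=X^i-\bar X^i$, $H_0=0$, and
$$H_t=\max_i\sup_{0\le s<s'\le t}\frac{\|e^i_{s'}-e^i_s\|_p}{(s'-s)^{3/8}}.$$

*Step 1: the consensus error.* We claim that

$$
\|m^N_t-m_t\|_p\le C(H_t+N^{-1/2}).\tag{16}
$$

Let
$$\bar e=\Big(\frac1N\sum_i|e^i_t|^2\Big)^{1/2},\qquad\zeta=\Big|\frac1N\sum_i\langle\bar X^i_t\rangle^2-\mathbb E\langle\bar X_t\rangle^2\Big|.$$
Then $\|\bar e\|_p\le CH_t$, and (A2) gives $\|\zeta\|_p\le CN^{-1/2}$.

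On $\{\bar e+\zeta>1\}$, Lemma B.1 gives $|m^N_t-m_t|\le C(\bar e+\zeta)$.

On the complement, $\rho_t^N(\langle x\rangle)\le C$. Apply Lemma B.2 with $\mu=\rho^N_t$, $\nu=\rho_t$ and $\beta'-\beta\le1/N$. For each of the deterministic functions $\varphi\in\mathcal T_{\rho_t}$, (10) and the Cauchy–Schwarz inequality bound $|\rho^N_t(\varphi)-\rho_t(\varphi)|$ on this event by
$$\Big|\frac1N\sum_i\varphi(\bar X^i_t)-\rho_t(\varphi)\Big|+C\bar e+C\int\frac1N\sum_i\langle\bar X^i_t\rangle\mathbf 1_{\{\operatorname{dist}(\bar X^i_t,\partial S)\le|e^i_t|\}}\,\pi_\varphi(dS).$$
The first term has $L^p$ norm at most $CN^{-1/2}$ by (A2). The last term vanishes in case (S). In case (U), it vanishes almost surely at $t=0$, and for $t>0$ Minkowski's inequality and Proposition D.2 control it. This proves (16).

*Step 2: closing the estimate.* For $K\ge1$, define
$$\Gamma=N^{-1/2}+\sqrt{\Delta t}+\sup_{t\le T}e^{-Kt}\Big(\max_i\big\|\sup_{s\le t}|e^i_s|\big\|_p+\|m^N_t-m_t\|_p\Big).$$
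This is finite, because the coefficients of (2) grow linearly by Lemma B.1. The constants below do not depend on $K$.

At time $u$, the drift and diffusion coefficients of $e^i$ are bounded by a constant times
$$|e^i_{\underline u}|+|m^N_{\underline u}-m_{\underline u}|+|\bar X^i_u-\bar X^i_{\underline u}|+|m_u-m_{\underline u}|.$$
This quantity has $L^p$ norm at most $C\Gamma e^{Ku}$. For $s<s'\le t$, the BDG and Minkowski inequalities give

$$
\Big\|\sup_{s\le u\le s'}|e^i_u-e^i_s|\Big\|_p\le C\Gamma e^{Kt}\min\{s'-s,K^{-1}\}^{1/2}\le C\Gamma e^{Kt}K^{-1/8}(s'-s)^{3/8}.
$$

Thus both $H_t$ and $\|\sup_{s\le t}|e^i_s|\|_p$ are at most $CK^{-1/8}\Gamma e^{Kt}$. By (16),
$$\Gamma\le C(N^{-1/2}+\sqrt{\Delta t})+CK^{-1/8}\Gamma.$$
Choose $K$ with $CK^{-1/8}\le\frac12$ and absorb the last term. This proves (7). ∎

## E Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* We have
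$$\|X^i_t-\theta^\star\|_2\le W_2(\rho_t,\delta_{\theta^\star})+\|X^i_t-\bar X^i_t\|_2.$$
Now apply (6) and (7). Jensen's and Markov's inequalities give the probability bound. ∎

*Proof of Corollary 3.4.* We indicate the smoothing by a superscript. First we show that $m^\tau(\nu)\to m^0(\nu)$ for each $\nu$ with a finite first moment.

Let $\tau_n\downarrow0$, with corresponding thresholds $q_n$. These are bounded, since otherwise $\nu(\eta^{\tau_n}_\nu)$ would tend to $0$ or $1$ along a subsequence. Every subsequence has a further subsequence along which $q_n\to q$ and $\psi((q_n-q)/\tau_n)\to\kappa$. Along it, the selectors converge pointwise to $\mathbf 1_{\{L<q\}}+\kappa\mathbf 1_{\{L=q\}}$. This is a hard selector with $\nu$-mean $\beta$. Dominated convergence gives $m^\tau(\nu)\to m^0(\nu)$.

Next, Lemma B.4 gives, uniformly in $\tau$,
$$|m^\tau_t-m^0_t|\le C\|m^\tau_\cdot-m^0_\cdot\|_{L^2(0,t)}+|m^\tau(\rho^0_t)-m^0(\rho^0_t)|.$$
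The last term is bounded and tends to zero for each $t$. By Gronwall's inequality and dominated convergence, the consensus paths converge in $L^2(0,T)$. The coefficients of (3) are Lipschitz in position and consensus point, so $\mathbb E\sup_{t\le T}|\bar X^{i,\tau}_t-\bar X^{i,0}_t|^2\to0$. The $\tau$-uniform bound (7) completes the proof. ∎

## F Limitations

The results concern finite horizons and isotropic noise. The constant in (7) depends on $T,\alpha,\beta$, so the polynomial parameters of Theorem 3.1(ii) do not imply a polynomial particle count.

Uniformity in $\tau$ uses (U), which the hypotheses of [1] do not imply. Under those hypotheses alone, the results hold with $\tau$-dependent constants.

For discontinuous selection and $\Delta t=0$, we bound every weak solution of the particle SDE but do not construct one. This does not affect the implemented algorithm, which is well defined for every $\Delta t>0$.
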